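# A SHORT PROOF OF THE HOCHSTENBACH–NOTAY RESIDUAL BOUNDS FOR THE JACOBI–DAVIDSON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochstenbach and Notay based their stopping criteria for the inner iterations of the Jacobi–Davidson method on one general theorem. It bounds a minimal residual norm from both sides in terms of three scalars, and gives its exact value under an orthogonality condition. We give a short, self-contained proof of the whole theorem under its original assumptions. The triangle inequality reduces the lower bound, the upper bound, and the exact value to three instances of the formula for the distance from a point to a line in the real plane. The optimal shift and the angle parameter of the original proof are not needed.

**Key words.** eigenvalue, Jacobi–Davidson, correction equation, inner iterations, residual bounds

**AMS subject classifications.** 65F15, 65F10

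## 1. Introduction

The Jacobi–Davidson (JD) method of Sleijpen and Van der Vorst [10] approximates selected solutions of a large eigenproblem

$$A\mathbf x=\lambda\mathbf x\qquad\text{or}\qquad A\mathbf x=\lambda B\mathbf x .$$

Each outer step improves an approximate eigenvector by means of a linear system, the *correction equation*, which is usually solved by an inner iteration. To stop this iteration at the right moment, one needs to know how its residual affects the eigenvalue residual.

For Hermitian standard eigenproblems and particular inner solvers, this question was treated in [8, 11]. Hochstenbach and Notay [4, Theorem 2.1] removed these restrictions. Their estimates for JD, inexact inverse iteration, and inexact Rayleigh quotient iteration are all corollaries of that theorem. Its proof in [4], the only one we know of in the literature, computes the optimal shift, expresses the resulting residual norm through the complex cosine of an auxiliary angle, and then maximizes and minimizes over this cosine.

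In this paper we estimate first and minimize afterwards. We keep the orthogonal splitting used in [4], but apply the triangle inequality while the shift is still free. What remains is one quadratic in a real variable, from which all three assertions can be read off.

The ingredients are classical. Comparison with a plane figure goes back to Euclid [2, Book XI, Proposition 20] and is a standard device in metric geometry; see, e.g., [5]. Bounding a distance through known components and the norms of the remaining ones is also familiar in similarity search [12]. Our contribution is only the proof assembled from them.

The theorem is proved in §2.1, and its meaning for JD is recalled in §2.2. In §3 we compare the proof with the original one and with the alternative route through angles between lines. Conclusions are drawn in §4.

## 2. Theoretical results

### 2.1. General theorem

Throughout, $\|\cdot\|$ is the two-norm. The notation of the statement is that of [4].

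**THEOREM 2.1** (Hochstenbach and Notay). *Suppose that $Q,S\in\mathbb C^{n\times n}$ and $\mathbf p,\mathbf z\in\mathbb C^n$ satisfy $\|\mathbf p\|=1$ and $\mathbf p^*S\mathbf z\neq0$. Define*

$$r=\min_{\xi\in\mathbb C}\|Q\mathbf z-\xi S\mathbf z\|$$

*and*

$$g=\|(I-\mathbf p\mathbf p^*)Q\mathbf z\|,\qquad s=\frac{\|(I-\mathbf p\mathbf p^*)S\mathbf z\|}{|\mathbf p^*S\mathbf z|},\qquad \beta=|\mathbf p^*Q\mathbf z| .$$

*Then*

$$\frac{|g-\beta s|}{\sqrt{1+s^2}}\;\le\; r\;\le\;\begin{cases}\sqrt{g^2+\beta^2}&\text{if }\beta<gs,\\[1ex] \dfrac{g+\beta s}{\sqrt{1+s^2}}&\text{otherwise.}\end{cases}\tag{2.1}$$

*If in addition $(I-\mathbf p\mathbf p^*)Q\mathbf z\perp S\mathbf z$, then*

$$r=\sqrt{g^2+\frac{\beta^2s^2}{1+s^2}}\;.\tag{2.2}$$

*Proof.* Nothing in the statement changes if $S$ is multiplied by a nonzero scalar and $Q$ by a scalar of modulus one. We may therefore assume $\mathbf p^*S\mathbf z=1$ and $\mathbf p^*Q\mathbf z=\beta$. Then $Q\mathbf z=\beta\mathbf p+\mathbf g$ and $S\mathbf z=\mathbf p+\mathbf s$, where $\mathbf g,\mathbf s\perp\mathbf p$ have norms $g,s$, so that

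$$\|Q\mathbf z-\xi S\mathbf z\|^2=|\beta-\xi|^2+\|\mathbf g-\xi\mathbf s\|^2 .\tag{2.3}$$

We compare this with its analogue for real numbers $\gamma$ and $\rho$, in which we complete the square:

$$d_\gamma(\rho):=(\beta-\rho)^2+(\gamma-\rho s)^2=\frac{(\gamma-\beta s)^2}{1+s^2}+(1+s^2)(\rho-\rho_\gamma)^2,\qquad \rho_\gamma=\frac{\beta+\gamma s}{1+s^2}.\tag{2.4}$$

*Lower bound* ($\gamma=g$). By the reverse triangle inequality in each term, (2.3) is at least $d_g(|\xi|)$, hence at least $(g-\beta s)^2/(1+s^2)$.

*Upper bound* ($\gamma=-g$). For $\xi=\rho\ge0$, the triangle inequality shows that (2.3) is at most $d_{-g}(\rho)$. If $\beta<gs$, take $\rho=0$ to get $r^2\le g^2+\beta^2$. Otherwise take $\rho=\rho_{-g}\ge0$ to get $r^2\le(g+\beta s)^2/(1+s^2)$.

*Exact value* ($\gamma=0$). If $\mathbf g\perp S\mathbf z$, then $\mathbf g\perp\mathbf s$, and (2.3) equals $g^2+|\beta-\xi|^2+|\xi|^2s^2$. This is at least $g^2+d_0(|\xi|)$, with equality for $\xi\ge0$. Since $\rho_0\ge0$, we obtain $r^2=g^2+d_0(\rho_0)$, which is (2.2). □

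The proof has a simple picture. The number $d_\gamma(\rho)$ is the squared distance in $\mathbb R^2$ between $(\beta,\gamma)$ and $\rho\,(1,s)$. Thus (2.1) says that $r$ lies between the distances from the two mirror points $(\beta,g)$ and $(\beta,-g)$ to the ray $\{\rho\,(1,s):\rho\ge0\}$. This also explains the two cases. The condition $\beta<gs$ means that the foot of the perpendicular from $(\beta,-g)$ falls outside the ray, so that the nearest point is the origin.

### 2.2. JD for standard eigenproblems

Let $\mathbf u$ be a unit vector, $\theta=\mathbf u^*A\mathbf u$, and $\zeta\in\mathbb C$. An approximate solution $\mathbf t\perp\mathbf u$ of the correction equation with shift $\zeta$ has the inner residual

$$\mathbf r_{\rm in}=-(A-\theta I)\mathbf u-(I-\mathbf u\mathbf u^*)(A-\zeta I)\mathbf t=-(I-\mathbf u\mathbf u^*)(A-\zeta I)(\mathbf u+\mathbf t).$$

Following [4], take $Q=A-\zeta I$, $S=I$, $\mathbf p=\mathbf u$, and $\mathbf z=\mathbf u+\mathbf t$. Then $\mathbf p^*S\mathbf z=1$ and

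$$g=\|\mathbf r_{\rm in}\|,\qquad s=\|\mathbf t\|,\qquad \beta=|\theta-\zeta+\mathbf u^*(A-\zeta I)\mathbf t| ,$$

while the orthogonality condition becomes $\mathbf r_{\rm in}\perp\mathbf t$. The eigenvalue residual norm of the corrected vector is

$$\min_{\xi\in\mathbb C}\frac{\|(A-\xi I)(\mathbf u+\mathbf t)\|}{\|\mathbf u+\mathbf t\|}=\frac r{\sqrt{1+s^2}} .$$

Dividing (2.1) and (2.2) by $\sqrt{1+s^2}$ therefore gives [4, Corollary 2.3]. Since the theorem is unchanged, the derivations of [4, Corollaries 2.4–2.6] also remain as they are.

## 3. Comparison with other proofs

**The original proof.** The vectors $\mathbf g$ and $\mathbf s$ come from [4]. There, the minimizer $\xi=(S\mathbf z)^*Q\mathbf z/\|S\mathbf z\|^2$ is inserted at the outset. Four identities then lead to

$$r^2=g^2+\beta^2-\frac{|\mathbf p^*Q\mathbf z+\delta sg|^2}{1+s^2},\qquad \delta=\frac{\mathbf s^*\mathbf g}{sg},$$

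with a separate convention when $sg=0$. This expression is expanded, the phase of $\delta$ is estimated away, and two constrained extremal problems are solved over $0\le|\delta|\le1$.

The proof in §2.1 uses neither this minimizer nor this formula, and it has no parameter $\delta$ to optimize. Its only computation is (2.4). Vanishing values of $g$, $s$, or $\beta$ need no separate treatment.

**The route through angles.** For nonzero vectors let $\angle(\mathbf v,\mathbf w)=\arccos\big(|\mathbf v^*\mathbf w|/(\|\mathbf v\|\,\|\mathbf w\|)\big)$. Assume $Q\mathbf z\ne0$, and put

$$\varphi=\angle(\mathbf p,S\mathbf z),\qquad\psi=\angle(\mathbf p,Q\mathbf z),\qquad\omega=\angle(Q\mathbf z,S\mathbf z).$$

Then $s=\tan\varphi$, $(\beta,g)=\|Q\mathbf z\|(\cos\psi,\sin\psi)$, and $r=\|Q\mathbf z\|\sin\omega$. By the addition formulas,

$$\frac{g\pm\beta s}{\sqrt{1+s^2}}=\|Q\mathbf z\|\sin(\psi\pm\varphi),\qquad \frac{\beta-gs}{\sqrt{1+s^2}}=\|Q\mathbf z\|\cos(\psi+\varphi).$$

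Hence (2.1) is equivalent to

$$|\psi-\varphi|\le\omega\le\min\{\psi+\varphi,\pi/2\}.\tag{3.1}$$

This is the known triangle inequality for angles between complex lines. Quoting it would therefore amount to quoting (2.1), and a fair comparison has to include its proof.

Lin [7] deduces it from Krein's inequality, which was proved in [9] and, through a $3\times3$ Gram matrix, in [3]. Castano, Paksoy, and Zhang [1] use the fact that such a matrix stays positive semidefinite when its entries are replaced by their moduli. They then rearrange its determinant and apply the cosine addition formula. See also [6] for a treatment of these angles by real geometry. One can avoid the determinant by applying the Cauchy–Schwarz inequality to $\mathbf s^*\mathbf g$, which is the bound $|\delta|\le1$ of [4] again. However (3.1) is obtained, the trigonometric translation remains to be done, and (2.2) needs an argument of its own.

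In §2.1 the product $\mathbf s^*\mathbf g$ is never estimated. After (2.3), the proof of (2.1) uses only the axioms of a norm. Indeed, it shows without any change that

$$r=\min_{\xi\in\mathbb C}\big(|\beta-\xi|^2+\|\mathbf g-\xi\mathbf s\|_X^2\big)^{1/2}$$

satisfies (2.1) for every $\beta\ge0$ and all vectors $\mathbf g,\mathbf s$ of norms $g,s$ in any complex normed space $X$. In that setting neither a Gram matrix nor the above formula for the minimizer is available.

## 4. Conclusions

We have proved the general theorem of [4], with its original assumptions and constants, from the Pythagorean theorem, the triangle inequality, and one completed square. Its three assertions are the cases $\gamma=g$, $-g$, and $0$ of the identity (2.4), and the case distinction in the upper bound is the one that occurs in the distance from a point to a ray.
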